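# Condition-Based Complexity of Perturbed Convex Optimization in Conic Linear Form: Decoupling the Dimension from the Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem

$$CP(d):\qquad \text{maximize } c^Tx\quad\text{s.t.}\quad b-Ax\in C_Y,\quad x\in C_X,$$

with data $d=(A,b,c)$, where $C_X\subset\Re^n$ and $C_Y\subset\Re^m$ are arbitrary closed convex cones accessed by Euclidean projection. Let $N=n+m$. Bounds for ellipsoid-type algorithms multiply $\ln(1/\epsilon)$ by a power of the dimension. We show that this product becomes a sum when $b$ and $c$ carry Gaussian noise of standard deviation $\sigma\le1$. Consider the primal and dual feasible instances with $\|d\|\le1$ and distance to ill-posedness at least $1/\bar{\mathcal C}$. Given $\sigma$ and $\bar{\mathcal C}$, a randomized algorithm solves these instances to backward error $\epsilon$, and the expected number of projections it spends on them is at most

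$$\ln(1/\epsilon)+O\left(N^2\ln^6(2N\bar{\mathcal C}/\sigma)\right).$$

The constants do not depend on the cones. We also show that the noise is necessary. Without it, for $\epsilon$ below a fixed negative power of $N$, every randomized algorithm needs $\Omega(N\ln(1/\epsilon)/\ln N)$ projections on some instance with bounded condition number.

**AMS Subject Classification:** 90C25, 90C60, 68Q25

**Keywords:** Oracle Complexity, Conditioning, Smoothed Analysis, Cutting-Plane Methods, Stochastic Localization

## 1 Introduction

Let $C_X\subset\Re^n$ and $C_Y\subset\Re^m$ be closed convex cones, with dual cones $C_X^*$ and $C_Y^*$. Data $d=(A,b,c)$ define the dual pair of problems

$$CP(d):\quad \max\{c^Tx \mid b-Ax\in C_Y,\ x\in C_X\},$$

$$CD(d):\quad \min\{b^Ty \mid A^Ty-c\in C_X^*,\ y\in C_Y^*\}.$$

An *optimal pair* is a feasible pair $(x,y)$ with $c^Tx=b^Ty$. An *$\epsilon$-solution* is an optimal pair for some data $(A,b',c')$ with $|(b',c')-(b,c)|\le\epsilon$, where $|\cdot|$ is the Euclidean norm. Our algorithms know the data but learn about the cones only by projecting points onto $C_X\times C_Y$, and we count projections. Throughout, $N=n+m$.

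Freund and Vera [9] showed that the ellipsoid algorithm finds an $\epsilon$-optimal solution of $CP(d)$ with $O(n^2\ln(\mathcal C(d)\|d\|/\epsilon))$ separation cuts, up to a cone-dependent constant inside the logarithm. Here $\mathcal C(d)$ is Renegar's condition number [15]. Vaidya's method [19] lowers the factor $n^2$ to essentially $n$, which is the optimal order for general convex optimization [14]. These bounds charge at least the dimension for every new digit of the solution. The question we address is whether a typical instance must pay this price, or whether the dimension need only multiply the cost of overcoming the conditioning.

We interpret "typical" as in the smoothed analysis of Spielman and Teng [17]: the cones and $A$ are arbitrary, while $(b,c)$ is an arbitrary vector plus $\mathcal N(0,\sigma^2I)$ noise. Several earlier results bear on the question.

- By the theorems of Mignot [13] and Rockafellar [16], proximal methods converge linearly for almost all well-posed data, at a rate that depends on the instance. Ding, Lu, and Yang [6] give geometric conditions for local linear convergence on conic programs.
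- Xiong [21] and Anagnostides and Sandholm [3] prove polynomial bounds for first-order methods on random linear programs and on perturbed matrix games, respectively. In both, a power of the dimension multiplies $\ln(1/\epsilon)$.
- Faster Newton-type rates are known under additional smoothness or structure. Examples are nondegenerate semi-definite programs [2], and functions with Lipschitz Hessian perturbed by a random quadratic (Cortild and Cartis [5]).

We show (Theorem 4.2) that for every pair of cones, instances normalized as in the abstract can be solved with

$$\ln(1/\epsilon)+O\left(N^2\ln^6(2N\bar{\mathcal C}/\sigma)\right)$$

projections in expectation. The coefficient of $\ln(1/\epsilon)$ depends on neither the dimension nor the conditioning. The other term remains polynomial even if $\bar{\mathcal C}$ and $1/\sigma$ are exponentially large in $N$. We know of no earlier bound of this form for general cones.

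We also show (Theorem 4.3) that for unperturbed data the product $N\ln(1/\epsilon)$ is necessary up to logarithmic factors in $N$. This does not follow from [14], because a projection reveals much more than a separating hyperplane. Related lower bounds concern proximal oracles in high dimension [20] and matrix-vector products [4].

The upper bound rests on a structural fact. Near a typical solution, the optimality equations are nearly linear at all but $N\cdot\mathrm{polylog}$ scales, provided that distances are measured in a suitable metric. The algorithm crosses the nearly linear scales by randomized Newton steps and the others by cutting planes. That Lipschitz maps are nearly affine at most scales goes back to Dorronsoro [7]. We need a version that depends only polylogarithmically on the Lipschitz constant and that passes from a map to its inverse. We obtain it from Eldan's stochastic localization [8], a log-determinant potential, and an entropy estimate in the manner of Eldan, Mikulincer, and Zhai [10].

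Section 2 introduces a measure of nonlinearity. Section 3 rewrites the problem as an equation and presents the algorithm. Section 4 contains the complexity results. Section 5 treats exact feasibility, other oracles, and the remaining gap. Section 6 contains the deferred proofs.

We close this section by recalling the condition number. Let $\|d\|=\max\{\|A\|,|b|,|c|\}$, and let $\mathcal F$ be the set of data for which both problems are feasible. For $d\in\mathcal F$,

$$\rho(d)=\inf\{\|\Delta d\| \mid d+\Delta d\notin\mathcal F\},\qquad \mathcal C(d)=\|d\|/\rho(d).$$

For $\bar{\mathcal C}\ge1$ we put

$$\mathcal D(\bar{\mathcal C})=\{d\in\mathcal F \mid \|d\|\le1,\ \rho(d)\ge1/\bar{\mathcal C}\}.$$

Every $d\in\mathcal F$ with $\|d\|=1$ and $\mathcal C(d)\le\bar{\mathcal C}$ belongs to this set.

## 2 Further Notation, and a Measure of Nonlinearity

All constants, including those in $O(\cdot)$, are absolute. We write $B(a,r)$ for a Euclidean ball, $\|\cdot\|_F$ for the Frobenius norm, $\operatorname{Sym}D=(D+D^T)/2$, and $|x|_Q=\sqrt{x^TQx}$.

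A map $G:\Re^N\to\Re^N$ is *firmly nonexpansive* if

$$(G(z)-G(z'))^T(z-z')\ge|G(z)-G(z')|^2\quad\text{for all }z,z'.$$

Equivalently, $2G-I$ is 1-Lipschitz. Fix such a map and a threshold $\beta>0$, to be specified in (3).

**Definition 2.1** *For a matrix $D$ with $Q=\operatorname{Sym}D\succ0$, let*

$$\|X\|_D=\|Q^{-1/2}XQ^{-1/2}\|_F,\qquad e_D(z,\zeta)=|G(z+\zeta)-G(z)-D\zeta|_{Q^{-1}}.$$

*The nonlinearity of $G$ at $z$ and scale $s$, relative to $D$, is*

$$\omega(z;D,s)=\Pr\{e_D(z,\zeta)>\beta s\},\qquad \zeta\sim\mathcal N(0,s^2Q^{-1}).$$

These quantities are invariant under the changes of coordinates that replace $G(z)$ by $T^TG(Tz)$ and each matrix $X$ by $T^TXT$.

We often use the following elementary fact. If $w$ is Gaussian with covariance $\succeq\varrho^2I$ and is independent of $(y,Y)$, then

$$d_{TV}\big((w+y,Y),(w,Y)\big)\le \mathbb E|y|/\varrho. \tag{1}$$

**Proposition 2.1** *Let $w$ be as in (1). Let $\xi$ and $\zeta$ be centered Gaussian vectors independent of $w$, with $\operatorname{Cov}\zeta\preceq\operatorname{Cov}\xi$. Then*

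$$\Pr\{e_D(w,\zeta)>2t\}\le2\Pr\{e_D(w,\xi)>t\}+\mathbb E|\xi|/\varrho.$$

**Proof:** Take an independent centered Gaussian $\xi_0$ with covariance $\operatorname{Cov}\xi-\frac14\operatorname{Cov}\zeta$. Both vectors $\xi_\pm=\xi_0\pm\zeta/2$ have the law of $\xi$, and $e_D(w+\xi_-,\zeta)\le e_D(w,\xi_+)+e_D(w,\xi_-)$. Now remove the shift $\xi_-$ using (1). ∎

## 3 Cutting Planes, a Transformed Problem, and the Algorithm

### 3.1 Cutting Planes for Equations

**Cutting-Plane Theorem** (Vaidya [19]) *Suppose that a convex subset of a known ball of radius $\varrho$ in $\Re^N$ contains a ball of radius $\eta$. Given a separation oracle, a deterministic algorithm queries a point of the set within $O(N\ln(2N\varrho/\eta))$ calls.*

**Proposition 3.1** *If $G(z^*)=v$ for some $z^*\in B(a,\varrho)$, and $\eta\le\varrho$, then $O(N\ln(2N\varrho/\eta))$ evaluations of $G$ produce $z$ with $|G(z)-v|\le\eta$.*

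**Proof:** If $|G(z)-v|>\eta$, then every $y\in B(z^*,\eta)$ satisfies

$$(G(z)-v)^T(z-y)\ge|G(z)-v|\,(|G(z)-v|-\eta)>0.$$

Thus each unsuccessful query yields a cut for $B(z^*,\eta)\subset B(a,2\varrho)$. ∎

### 3.2 The Transformed Problem

We use the equation that underlies Spingarn's method of partial inverses [18]. Let $\Pi$ be the projection onto $C_X\times C_Y$. Let $\Lambda=\{(x,s)\mid Ax+s=0\}$, and let $\Pi_\Lambda$ and $\Pi_{\Lambda^\perp}$ be the orthogonal projections onto $\Lambda$ and $\Lambda^\perp$. Define

$$G(z)=\Pi_{\Lambda^\perp}\Pi z+\Pi_\Lambda(z-\Pi z),\qquad V(b,c)=\Pi_{\Lambda^\perp}(0,b)+\Pi_\Lambda(c,0). \tag{2}$$

The map $G$ does not depend on $(b,c)$, and evaluating it takes one projection.

**Proposition 3.2** *Suppose that $\|A\|\le1$. Then:*

*(i) $G$ is firmly nonexpansive, and the singular values of $V$ lie in $[1/\sqrt2,1]$.*

*(ii) If $|G(z)-V(b,c)|\le\epsilon/\sqrt2$, then $z$ and $\Pi z$ yield an $\epsilon$-solution.*

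*(iii) If $d\in\mathcal D(\bar{\mathcal C})$ and $|u-V(b,c)|\le1/(3\bar{\mathcal C})$, then $G^{-1}(u)$ is a nonempty subset of $B(0,21\bar{\mathcal C}^2)$.*

**Proof:** Part (i) follows from $2G-I=(\Pi_{\Lambda^\perp}-\Pi_\Lambda)(2\Pi-I)$ and

$$|V(b,c)|^2=b^T(I+AA^T)^{-1}b+c^T(I+A^TA)^{-1}c.$$

Write $\Pi z=(x,s)$ and $\Pi z-z=(p,y)$. By Moreau's decomposition, this parametrizes all orthogonal pairs in $(C_X\times C_Y)\times(C_X^*\times C_Y^*)$. Hence $(x,y)$ is an optimal pair for $b'=Ax+s$ and $c'=A^Ty-p$, and every optimal pair arises in this way. Since $(x,s)-(0,b')\in\Lambda$ and $(p,y)+(c',0)\in\Lambda^\perp$, we have $G(z)=V(b',c')$. This proves (ii).

In (iii), the data $d'$ corresponding to $u$ satisfy $\|d'-d\|\le1/(2\bar{\mathcal C})$, so $\mathcal C(d')\le3\bar{\mathcal C}$. By Theorem A.1, optimal pairs exist and satisfy $|x|,|y|\le9\bar{\mathcal C}^2$. Then $|s|,|p|\le11\bar{\mathcal C}^2$, and $|z|\le21\bar{\mathcal C}^2$. ∎

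### 3.3 The Algorithm

The algorithm solves $G(z)=v$ for any firmly nonexpansive $G$. Its inputs are $v$, numbers $\sigma,r\in(0,1]$ and $R\ge1$, and an accuracy $\epsilon\le1/e$. Put

$$L=\ln\frac1\epsilon,\quad K=\Big(\frac{c_0NLR}{\sigma r}\Big)^7,\quad \lambda=\ln K,\quad \beta=\frac{c_1}\lambda,\quad h_i=K^{-20i}. \tag{3}$$

Here $c_1$ is a sufficiently small constant, while $c_0$ and the constant $c_2$ below are sufficiently large.

**Calibrate$(a,i)$** estimates a Jacobian together with the metric in which it should be measured. Start with $H=2I$, $\hat D=0$, and $\eta=\sqrt N$. A *descent step* draws $\lceil c_2N\lambda\rceil$ independent pairs $y\sim\mathcal N(0,h_{i+1}^2I)$, $g\sim\mathcal N(0,I)$. For each pair it computes

$$\zeta=h_{i+2}H^{-1/2}g,\qquad f=h_{i+2}^{-1}H^{-1/2}\big(\hat D\zeta-G(a+y+\zeta)+G(a+y)\big).$$

With $U$ the average of the matrices $fg^T/|f|$ (taken as zero if $f=0$), it sets

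$$\hat D\leftarrow\hat D-\tfrac\eta4H^{1/2}UH^{1/2},\qquad \eta\leftarrow0.93\,\eta.$$

A *round* takes descent steps as long as $\eta\ge100\beta$. Perform $\lceil3\lambda\rceil+1$ rounds, setting $H\leftarrow\operatorname{Sym}\hat D+H/4$ and $\eta\leftarrow8\eta$ between consecutive rounds. Return $\hat D$. There are $O(\lambda)$ descent steps, so the procedure uses $O(N\lambda^2)$ evaluations.

**Newton$(a,\hat D,i)$** does the following for $s=h_{i+1}e^{-10j}$, $j=0,\dots,\lfloor6\lambda\rfloor$, and then returns $a$:

$$\text{draw } z\sim\mathcal N\big(a,s^2(\operatorname{Sym}\hat D)^{-1}\big),\qquad a\leftarrow z-\hat D^{-1}(G(z)-v).$$

**Main algorithm.** Apply Proposition 3.1 in $B(0,R)$ to find $a$ with $|G(a)-v|\le h_3$. For $i=1,2,\dots$, as long as $h_{i+2}>\epsilon$, perform *stage $i$*:

1. If $i=1$ or the previous stage failed, set $\hat D=\text{Calibrate}(a,i)$.
2. Compute $a'=\text{Newton}(a,\hat D,i)$. If $|G(a')-v|\le h_{i+3}$, set $a=a'$.
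3. Otherwise the stage *fails*. Apply Proposition 3.1 in $B(a,Kh_{i+2})$ to find a new $a$ with $|G(a)-v|\le h_{i+3}$.

After the last stage, return $a$. If a matrix $H$ or $\operatorname{Sym}\hat D$ that must be inverted is not positive definite, the stage goes directly to step 3. If step 3 does not succeed within its iteration bound, apply Proposition 3.1 in $B(0,R)$ with accuracy $\epsilon$ and stop.

Whenever $B(0,R)$ contains a solution, the algorithm returns a point with residual at most $\epsilon$, and it never uses more than $O(NL\lambda^2)$ evaluations.

## 4 Complexity Results

Four lemmas carry the analysis. The first two concern the following local situation, where $\sigma_0=\sigma r/(4\sqrt{NL})$:

$$v\sim\mathcal N(v_0,\sigma_0^2I),\qquad \emptyset\ne G^{-1}(u)\subset B(0,R)\ \text{ for all }u\in B(v_0,r). \tag{4}$$

**Lemma 4.1** *Under (4), there are a Borel set $\Omega$ with $\Pr\{v\notin\Omega\}\le1/(2L)$ and a $K$-Lipschitz map $S:\Re^N\to\Re^N$ whose Jacobian satisfies $\operatorname{Sym}\nabla S\succeq I/2$ almost everywhere, with the following property. For every $u\in\Omega$, we have $G(S(u))=u$ and*

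$$|z-S(u)|\le K|G(z)-u|\quad\text{whenever }|G(z)-u|\le1/K.$$

The next lemma is the main one. Its bounds depend on the number of stages only through $\lambda$.

**Lemma 4.2** *Under (4), there are random matrices $D_i$ and a random partition of the indices $i\ge0$ into intervals, called blocks, defined jointly with $v$, such that:*

*(i) $\|D_i\|\le2$ and $\operatorname{Sym}D_i\succeq I/(2K^2)$;*

*(ii) $\|D_j-D_i\|_{D_i}\le8\beta$ whenever $i$ and $j$ lie in the same block;*

*(iii) the expected number of blocks is $O(N\lambda^3)$;*

*(iv) there are numbers $\pi_i$ with $\sum_{i\le L}\pi_i=O(N\lambda^3)$ such that*

$$\mathbb E\,\omega(S(v)+y;D_i,s)\le\pi_i$$

*for every $s\in[h_{i+4},h_{i+1}]$ and every independent random vector $y$ with $\mathbb E|y|\le Kh_{i+1}$.*

In the next two lemmas, $G(z^*)=v$, $|a-z^*|\le Kh_{i+2}$, and $D$ is a fixed matrix with the bounds in Lemma 4.2(i). Probabilities refer to the random draws of the procedures.

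**Lemma 4.3** *If $\mathbb E_y\,\omega(z^*+y;D,h_{i+2})\le1/1000$ for $y\sim\mathcal N(0,h_{i+1}^2I)$, then with probability at least $1/2$, Calibrate$(a,i)$ returns $\hat D$ with $\|\hat D-D\|_D\le200\beta$.*

**Lemma 4.4** *If $\|\hat D-D\|_D\le500\beta$, then Newton$(a,\hat D,i)$ returns a point with residual at most $h_{i+3}$, except with probability*

$$\sum_s\big(2\,\omega(z^*;D,s)+O(1/K)\big),$$

*where the sum runs over the scales that the procedure uses.*

The lemmas are proved in Section 6.

**Theorem 4.1** *Let $G$ be firmly nonexpansive on $\Re^N$, and let $\sigma,r\in(0,1]$, $R\ge1$, and $0<\epsilon\le1/e$. Let $\mathcal W$ be the set of $v$ such that $\emptyset\neq G^{-1}(u)\subset B(0,R)$ for all $u\in B(v,2r)$. For every $v\in\mathcal W$ the algorithm returns $z$ with $|G(z)-v|\le\epsilon$. If $v$ is Gaussian with covariance $\succeq\sigma^2I$, then the number $T$ of evaluations of $G$ satisfies*

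$$\mathbb E\big[T\,\mathbf 1_{v\in\mathcal W}\big]\le\ln\frac1\epsilon+O\Big(N^2\ln^6\frac{2NR}{\sigma r}\Big).$$

**Proof:** Write $v=v_0+\sigma_0g$ with $g$ standard Gaussian and independent of $v_0$, and condition on $v_0$. By the worst-case bound in Section 3.3, an event of probability at most $1/L$ contributes $O(N\lambda^2)$ to the expectation. If $B(v_0,r)$ misses $\mathcal W$, then $\{v\in\mathcal W\}$ is such an event. Otherwise (4) holds, and $\{v\notin\Omega\}$ is such an event.

It remains to count evaluations on the event $v\in\Omega$. Put $z^*=S(v)$. By Lemma 4.1, each stage $i$ begins with $|a-z^*|\le Kh_{i+2}$, so step 3 always succeeds. We take the random draws of the algorithm to be independent of the objects in Lemma 4.2.

Call stage $i$ *unlucky* if the hypothesis of Lemma 4.3 is false for $D_i$, or if the stage fails although $\|\hat D-D_i\|_{D_i}\le500\beta$. By Markov's inequality and Lemmas 4.2(iv) and 4.4, the expected number of unlucky stages is

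$$O\Big(\lambda\sum_{i\le L}(\pi_i+1/K)\Big)=O(N\lambda^4).$$

Call a calibration at stage $i$ *accurate* if $\|\hat D-D_i\|_{D_i}\le200\beta$. For $j$ in the same block, Lemma 4.2(ii) gives $\|\cdot\|_{D_j}\le2\|\cdot\|_{D_i}$, and hence $\|\hat D-D_j\|_{D_j}\le408\beta$. So the first failure after an accurate calibration occurs at an unlucky stage or in a later block. The number of accurate calibrations is therefore at most the number of unlucky stages plus the number of blocks.

When the hypothesis of Lemma 4.3 holds, a calibration is accurate with conditional probability at least $1/2$. Thus the expected number of calibrations, and so of failed stages, is $O(N\lambda^4)$. Each costs $O(N\lambda^2)$ evaluations.

There are at most $L/(20\lambda)$ stages, and step 2 uses at most $6\lambda+2$ evaluations in each. The expected total is therefore at most $0.4L+O(N^2\lambda^6)$. Finally, $\lambda=O(\ln(2NR/(\sigma r))+\ln L)$. The term $O(N^2\ln^6L)$ is at most $L/2$ once $L$ exceeds a constant times $N^4$, and it is $O(N^2\ln^6(2N))$ otherwise. ∎

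**Theorem 4.2** *Let $C_X$ and $C_Y$ be any closed convex cones, let $\|A\|\le1$, and let $(b,c)\sim\mathcal N((\bar b,\bar c),\sigma^2I)$, where $(\bar b,\bar c)$ is arbitrary and $0<\sigma\le1$. There is a randomized algorithm that, given $d$, $\sigma$, $\bar{\mathcal C}\ge1$, and $0<\epsilon\le1/e$, returns an $\epsilon$-solution whenever $d\in\mathcal D(\bar{\mathcal C})$. Its number $T$ of projections satisfies*

$$\mathbb E\big[T\,\mathbf 1_{d\in\mathcal D(\bar{\mathcal C})}\big]\le\ln\frac1\epsilon+O\Big(N^2\ln^6\frac{2N\bar{\mathcal C}}{\sigma}\Big).$$

**Proof:** By Proposition 3.2, Theorem 4.1 applies to (2) with $v=V(b,c)$, $r=1/(6\bar{\mathcal C})$, $R=21\bar{\mathcal C}^2$, and with $\sigma$ and $\epsilon$ divided by $\sqrt2$. ∎

**Theorem 4.3** *There are constants $c_3\ge1$ and $c_4>0$ with the following property. For each sufficiently large even $k$ and each $0<\eta\le k^{-c_3}$, there are data $(A,\bar b,\bar c)$ with $n=2k+2$ and $m=k+1$, and a random cone $C_X$ (with $C_Y=\{0\}$), such that for every $(b,c)$ within distance $\eta$ of $(\bar b,\bar c)$:*

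*(i) $d\in\mathcal D(c_3)$ for every realization of the cone;*

*(ii) a randomized algorithm that makes at most $c_4k\ln(1/\eta)/\ln k$ projections returns an $\eta$-solution with probability at most $1/4$.*

The proof is in Section 6. Taking $\eta=\epsilon$ gives the worst-case bound stated in the abstract. Taking $\eta=10\sigma\sqrt N$ and averaging over the noise shows that perturbed instances can require $\Omega(N\ln(1/\sigma)/\ln N)$ projections, when $\epsilon\le\sigma$ and $\sigma$ is below a fixed negative power of $N$.

## 5 Other Issues: Exact Feasibility; Other Oracles; the Remaining Gap

**Exact Feasibility.** In [9], an $\epsilon$-optimal solution is a feasible point whose objective value is within $\epsilon$ of the optimum. Theorem 4.2 holds for this notion too, with no regularity assumption on the cones.

To see this, let $w_0,\dots,w_m$ be the vertices of a regular simplex inscribed in $B(0,1/(4\bar{\mathcal C}))\subset\Re^m$. Its inradius is $2\delta$, where $\delta=1/(8m\bar{\mathcal C})$. Use Proposition 3.1 to compute a $\delta$-solution for each instance $(A,b+w_j,c)$, at a total cost of $O(N^2\ln(2N\bar{\mathcal C}))$. This gives points $x_j$ of norm at most $9\bar{\mathcal C}^2$, feasible for right-hand sides whose convex hull contains $B(b,\delta)$.

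Now let $(x,y)$ be an $\epsilon'$-solution, with data $(b',c')$ and $\epsilon'\le\delta$. Some convex combination $x''$ of the $x_j$ is feasible for the right-hand side $b+\delta(b-b')/\epsilon'$. Hence $\tilde x=(\delta x+\epsilon'x'')/(\delta+\epsilon')$ is feasible for $CP(d)$. If $x^*$ is optimal for $d$, then $c'^Tx=b'^Ty$ and $b^Ty\ge c'^Tx^*$, so $c^Tx\ge c^Tx^*-27\bar{\mathcal C}^2\epsilon'$. It follows that $\tilde x$ is $171m\bar{\mathcal C}^3\epsilon'$-optimal, and we take $\epsilon'=\epsilon/(171m\bar{\mathcal C}^3)$.

**Other Oracles.** If $f$ is convex with 1-Lipschitz gradient, then $\nabla f$ is firmly nonexpansive. Theorem 4.1 therefore bounds the number of gradients needed to minimize $f(z)-v^Tz$ for Gaussian $v$, with no continuity assumption on the Hessian. Similarly, if $J$ is the resolvent of a maximal monotone operator $\mathcal T$, then $G=I-J$ is firmly nonexpansive and $G(z)\in\mathcal T(J(z))$. So the theorem also covers the inclusion $v\in\mathcal T(x)$.

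**The Remaining Gap.** Theorem 4.2 improves on Proposition 3.1 once $\ln(1/\epsilon)$ exceeds a constant times $N\ln^6(2N\bar{\mathcal C}/\sigma)$, so it is a result about very high accuracy. Its additive term is quadratic in $N$, whereas Theorem 4.3 forces only a nearly linear one. We have not closed this gap. The proof also uses projections in an essential way, and we claim no such bound for separation oracles.

## 6 Technical Lemmas and Proofs

We begin with a crude quantitative form of the almost-everywhere regularity of monotone operators [13], [1]. Only its polynomial character matters here.

**Lemma 6.1** *Let $Y$ be a maximal monotone operator on $\Re^N$ with range in a ball of radius $R$, and let $v\sim\mathcal N(v_0,\sigma_0^2I)$. With probability $1-O(N^3R/(\sigma_0t))$, the set $Y(v)$ is a single point and $|y-Y(v)|\le t|u-v|$ for all $u$ and all $y\in Y(u)$.*

**Proof:** Suppose first that $Y$ is smooth. For $i\ne j$, let $J_{ij}$ be the principal minor of $\nabla Y$ on $\{i,j\}$. Since $\operatorname{Sym}\nabla Y\succeq0$,

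$$|\partial_jY_i|\le\tfrac12(\partial_iY_i+\partial_jY_j)+\sqrt{J_{ij}}.$$

The integral of $\partial_iY_i$ along a line in direction $e_i$ is at most $2R$. The integral of $J_{ij}$ over a rectangle parallel to $e_i,e_j$ is at most $\pi R^2$. This follows from the change of variables formula, because the planar map $(Y_i,Y_j)$ becomes injective when any positive multiple of the identity is added.

The law of $v$ is a mixture of uniform laws on boxes whose half-sides $\ell_i$ are distributed as $\sigma_0\chi_3$, so $\mathbb E\ell_i^{-1}=O(1/\sigma_0)$. On such a box tripled in direction $j$, the average of $|\partial_jY_i|$ is $O(R/\ell_i+R/\ell_j)$. Apply the one-dimensional Hardy–Littlewood inequality for steps $|h|\le2\ell_j$, and use the bound $R/\ell_j$ on the difference quotient for longer steps. After a union bound over $j$, we obtain

$$|Y(v+he_j)-Y(v)|\le t'|h|\quad\text{for all }h,j,$$

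except with probability $O(N^2R/(\sigma_0t'))$.

Given $x\neq0$, put $h=2\sqrt N|x|$ and $w=Y(v+x)-Y(v)$. Monotonicity gives $w^T(\pm he_j-x)\le t'h(h+|x|)$. For a suitable $j$ and sign, the left side is at least $|w||x|$. Hence $|w|\le6Nt'|x|$, which proves the smooth case.

A general $Y$ has full domain and is single-valued almost everywhere. Its mollifications are monotone and converge to it wherever it is single-valued. Fatou's lemma gives the claim for all such points $u$. For arbitrary $u$ and $y\in Y(u)$, put $w=y-Y(v)$. If $w\ne0$, approach $u$ through single-valued points from a direction tending to that of $w$. Monotonicity then gives $|w|^2\le t|u-v||w|$. ∎

**Proof of Lemma 4.1:** The operator $Y_0=G^{-1}-I$ is maximal monotone. Let $\mathcal N_B$ be the normal cone operator of $B=B(-G(0),R)$. The center of $B$ lies in the domain of $Y_0^{-1}$, so $Y=(Y_0^{-1}+\mathcal N_B)^{-1}$ is maximal monotone by the sum theorem. Its range lies in $B$, and $z-G(z)\in Y(G(z))$ whenever $|z|\le R$.

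Apply Lemma 6.1 with $t$ a large constant times $N^3RL/\sigma_0$. Let $\Omega$ consist of the points of $B(v_0,r/2)$ at which its conclusion holds. Then $\Pr\{v\notin\Omega\}\le1/(2L)$. Put $\kappa=1+t$, so that $3\kappa^2\le K$. By (4), each $u\in\Omega$ has a unique preimage $S(u)$, and $|z-S(u)|\le\kappa|G(z)-u|$ whenever $|G(z)-u|\le r/2$.

On $\Omega$, the map $S-I/2$ is $\frac12$-strongly monotone and $\kappa$-Lipschitz. Hence $(S-I/2)/(2\kappa^2)$ is firmly nonexpansive there. By Kirszbraun's theorem it has a firmly nonexpansive extension to $\Re^N$, and this gives the required extension of $S$. ∎

**Proof of Lemma 4.2:**

*Step 1: Revealing $v$ gradually.* We construct a martingale $\mu$ and a decreasing covariance $\Sigma$, starting from $(v_0,\sigma_0^2I)$. To reduce $\Sigma$ to $\Sigma'\preceq\Sigma$, we add a fresh $\mathcal N(0,\Sigma-\Sigma')$ vector to $\mu$, either at once or continuously. Each process $\exp(\mathrm i\,\theta^T\mu-\theta^T\Sigma\theta/2)$ is then a bounded martingale. Therefore, when $\Sigma\to0$, the limit $v$ of $\mu$ has conditional law $\mathcal N(\mu,\Sigma)$ at all times.

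Let $M$ be the conditional expectation of $\nabla S(v)$, and let $P=\operatorname{Sym}M$. Both are martingales, with $\|M\|\le K$ and $P\succeq I/2$.

The process passes through indices $i=0,1,\dots$, grouped into *epochs*. The first epoch starts at index $0$. An epoch starting at index $i$ sets $H=P_i$ and reduces the covariance to $h_{i+1}^2H^{-1}$, thereby reaching index $i+1$. This is possible because $I/2\preceq H\preceq KI$. Within the epoch we use the coordinates $H^{1/2}v$ and $H^{-1/2}z$, in which $H$ becomes $I$. There are two cases.

- If $\|P_{i+1}-I\|_F>\beta$, a new epoch starts at index $i+1$.
- Otherwise $\mu$ moves as a Brownian motion while the covariance $\tau I$ decreases, and index $j$ is reached at $\tau=h_j^2$. A *break* occurs when $\|M-M_{i+1}\|_F$ first equals $\beta$. The next epoch starts at the first index reached at or after the break.

Call an index *regular* if no epoch starts there. The blocks are the first index of each epoch and the set of its regular indices. We put $D_i=M_i^{-1}$, which gives (i).

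At a regular index, in the coordinates of its epoch, $I/2\preceq P\preceq2I$ and $\|D\|\le2$. Moreover $Q=\operatorname{Sym}D$ satisfies

$$Q^{-1}=M^TP^{-1}M=MP^{-1}M^T. \tag{5}$$

For regular $i,j$ in one epoch we have $\|M_i-M_j\|_F\le2\beta$, and so $\|M_iD_j\|\le2$. By (5),

$$\|D_j-D_i\|_{D_i}=\|P_i^{-1/2}M_iD_j(M_i-M_j)P_i^{-1/2}\|_F\le8\beta.$$

This is (ii).

*Step 2: Counting epochs.* In the original coordinates, $\ln\det P$ is a supermartingale confined to an interval of length $N\ln(2K)$. Its increments are the same in the coordinates of an epoch.

Let $x_l$ be the eigenvalues of $P_{i+1}$ after the first step of an epoch. Since $\mathbb EP_{i+1}=I$, the expected decrease of $\ln\det P$ in that step is $\mathbb E\sum_l(x_l-1-\ln x_l)$. This is at least a constant times $\beta^2\Pr\{\|P_{i+1}-I\|_F>\beta\}$.

During the Brownian part, $M$ is the Jacobian in $\mu$ of the smooth map $\mathbb E_gS(\mu+\sqrt\tau g)$, and $dM=\sum_l\partial_lM\,d\mu_l$. The identity behind Korn's inequality,

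$$\partial_lM_{jk}=\partial_lP_{jk}+\partial_kP_{jl}-\partial_jP_{kl},$$

gives $\sum_l\|\partial_lM\|_F^2\le9\sum_l\|\partial_lP\|_F^2$. Before the break $P\preceq2I$, so by Itô's formula the drift of $\ln\det P$ is

$$-\tfrac12\sum_l\|P^{-1/2}(\partial_lP)P^{-1/2}\|_F^2\le-\tfrac1{72}\sum_l\|\partial_lM\|_F^2.$$

Summing over epochs,

$$\mathbb E\sum_{\text{epochs}}(\text{quadratic variation of }M\text{ in the Brownian part, up to the break})=O(N\lambda). \tag{6}$$

In each epoch the expected quadratic variation is at least $\beta^2$ times the probability of a break. The expected number of epochs is thus $O(N\lambda/\beta^2)=O(N\lambda^3)$, which is (iii).

*Step 3: Near-linearity between two typical solutions.* Fix a regular index $i$, condition on the history up to it, and use the coordinates of its epoch. Write $h=h_i$, $M=M_i$, and $D=D_i$. In these coordinates $S$ is $2K$-Lipschitz and $G$ is $K$-Lipschitz. By (5),

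$$|x|_{Q^{-1}}\le2|Mx|,\qquad Q^{-1}\preceq2MM^T.$$

The quantity in (iv) depends only on the conditional law of $v$. We may therefore take $v=\mu+B_{h^2}$, where $B$ is a Brownian motion that continues past any break. Let $Z_t$ and $M(t)$ be the conditional expectations of $S(v)$ and $\nabla S(v)$ at time $t$, so that $dZ_t=M(t)\,dB_t$. Let $T$ be the earlier of the break time and $h^2-h_{i+5}^2$. Put

$$p=\Pr\{T<h^2-h_{i+5}^2\},\qquad q=\mathbb E\|M(T)-M\|_F^2,$$

$$\pi=p+q/\beta^2+\Pr\{v\notin\Omega\}+1/K.$$

Define

$$E_t=D(M(t)-M)\mathbf 1_{t<T},\qquad X=B_{h^2}+\int_0^{h^2}E_t\,dB_t,\qquad z=Z_0+MX.$$

Then $S(v)-z=\int_T^{h^2}(M(t)-M)\,dB_t$. By Chebyshev's inequality, outside an event of probability $O(\pi)$,

$$|S(v)-z|\le K^4h_{i+5}\le K^{-16}s\quad\text{and}\quad G(S(v))=v. \tag{7}$$

When (7) holds, $G(z)-Dz$ is within $K^{-15}s$ of $\mu-DZ_0-\int E_t\,dB_t$.

Let $B'$ agree with $B$ until $t_0=h^2-s^2$ and continue independently afterwards. Define $E'$, $X'$, and $z'$ from $B'$. The two stochastic integrals agree until $t_0$, and $\mathbb E|M\int_{t_0}^{h^2}E_t\,dB_t|^2\le qs^2$. Hence

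$$\Pr\{e_D(z,z'-z)>\beta s/4\}=O(\pi). \tag{8}$$

*Step 4: From typical solutions to Gaussian points.* Put $u_t=\int_0^t(h^2-t')^{-1}E_{t'}\,dB_{t'}$. By the stochastic Fubini theorem and Itô's isometry,

$$X=B_{h^2}+\int_0^{h^2}u_t\,dt,\qquad \mathbb E\int_0^{h^2}|u_t|^2dt=\int_0^{h^2}\frac{\mathbb E\|E_t\|_F^2}{h^2-t}\,dt\le4q\ln\frac{h^2}{h_{i+5}^2}=800q\lambda.$$

The same holds for $X'$, with a drift $u'$ that equals $u$ until $t_0$. Apply Theorem A.2 to the Brownian motion consisting of $B$ and the increments of $B'$ after $t_0$. It shows that the relative entropy of $(X,X')$ with respect to $(B_{h^2},B'_{h^2})$ is at most $800q\lambda=O(\pi)$.

Relative entropy bounds the squared Hellinger distance. So an event of probability $O(\pi)$ under either of these two laws has probability $O(\pi)$ under the other. In particular, (8) remains true when $(z,z'-z)$ is replaced by $(w-\xi/2,\xi)$, where

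$$w=Z_0+\tfrac12M(B_{h^2}+B'_{h^2}),\qquad \xi=M(B'_{h^2}-B_{h^2}).$$

These Gaussian vectors are independent, with $\operatorname{Cov}w\succeq h^2I/8$ and $\operatorname{Cov}\xi=2s^2MM^T\succeq s^2Q^{-1}$. All shifts below have expected norm at most $K^3h_{i+1}$, so each use of (1) costs at most $1/K$.

By (1) and Proposition 2.1, an independent $\zeta\sim\mathcal N(0,s^2Q^{-1})$ satisfies

$$\Pr\{e_D(w,\zeta)>\beta s/2\}=O(\pi).$$

In this estimate, first replace $w$ by $w-\xi/2+y$, using (1). Next replace $w-\xi/2$ by $z$, using the Hellinger comparison. Finally replace $z$ by $S(v)$, using (7) and the fact that $e_D(\cdot,\zeta)$ is $8K^2$-Lipschitz. We obtain

$$\Pr\{e_D(S(v)+y,\zeta)>\beta s\}=O(\pi).$$

It remains to sum over $i\le L$. Each break, and each part of the quadratic variation in (6), is counted by at most five indices. Thus the expected sum of the terms $p+q/\beta^2$ is $O(N\lambda^3)$. The other two terms of $\pi$ have expected sum $O(1)$. At indices that are not regular, we use $\omega\le1$ and (iii). This proves (iv). ∎

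**Proof of Lemma 4.3:** Let $Q=\operatorname{Sym}D$ and $\Delta=H^{-1/2}(\hat D-D)H^{-1/2}$. We maintain the conditions $H\succeq Q$ and $\|\Delta\|_F\le\eta$, which hold initially.

Since $H\succeq Q$, Proposition 2.1 and (1) show that a sample satisfies $|f-\Delta g|\le2\beta$ except with probability $1/400$. For such a sample $f^T\Delta g/|f|\ge|\Delta g|-4\beta$. For any other sample this quantity is at least $-|\Delta g|$. Using $\mathbb E|\Delta g|\ge\sqrt{2/\pi}\,\|\Delta\|_F$ and the Cauchy–Schwarz inequality, we get

$$\langle\mathbb EU,\Delta\rangle\ge0.69\|\Delta\|_F-4\beta.$$

Also $\|\mathbb EU\|_F\le1$, because $\langle\mathbb EU,Y\rangle\le\mathbb E|Yg|\le\|Y\|_F$ for every matrix $Y$. Moreover $\mathbb E\|U-\mathbb EU\|_F^2\le1/(c_2\lambda)$. So, with probability at least $1/2$, all $O(\lambda)$ descent steps have $\|U-\mathbb EU\|_F\le0.19$.

On this event $\langle U,\Delta\rangle\ge\frac12\|\Delta\|_F-4\beta$ and $\|U\|_F\le1.2$. Since $\eta\ge100\beta$ in a descent step,

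$$\|\Delta-\tfrac\eta4U\|_F^2\le\|\Delta\|_F^2-\tfrac\eta4\|\Delta\|_F+0.11\eta^2\le(0.93\eta)^2.$$

At the end of a round $\|\Delta\|_F\le100\beta\le1/8$, so the new metric $H'$ satisfies

$$Q+\tfrac18H\preceq H'\preceq Q+\tfrac38H.$$

Both conditions are therefore preserved. In the last round $H\preceq\frac85Q+2(3/8)^{3\lambda}I\preceq2Q$, and hence $\|\hat D-D\|_D\le200\beta$. ∎

**Proof of Lemma 4.4:** Use coordinates in which $\operatorname{Sym}D=I$. Then $\|\hat D^{-1}\|\le2$, and $(\operatorname{Sym}\hat D)^{-1/2}=I+\Delta$ with $\|\Delta\|_F=O(\beta)$. For a small constant $\gamma$, we show that $|a-z^*|\le\gamma s/\sqrt\lambda$ at every scale $s$. This holds at the first scale.

Write $(z-z^*)/s=\theta+(I+\Delta)g$, where $g$ is standard Gaussian and $|\theta|\le\gamma/\sqrt\lambda$. Put $Y=\Delta+\Delta^2/2$. The log-density of this vector relative to $\mathcal N(0,I)$, evaluated at the vector itself, is

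$$\theta^T(I+\Delta)g+\tfrac12|\theta|^2+(g^TYg-\operatorname{tr}Y)+O(\|\Delta\|_F^2).$$

By the standard tail bounds for linear and quadratic forms in $g$, this is $O(\gamma+\beta\lambda)\le\ln2$ except with probability $O(1/K)$. The same bounds give $|(\hat D-D)(z-z^*)|=O(\beta\sqrt\lambda\,s)$, with the same exception.

It follows that, except with probability $2\omega(z^*;D,s)+O(1/K)$, we also have $e_D(z^*,z-z^*)\le\beta s$. The error of the next iterate is then

$$\Big|\hat D^{-1}\Big((\hat D-D)(z-z^*)-\big(G(z)-v-D(z-z^*)\big)\Big)\Big|=O(c_1s/\sqrt\lambda).$$

For small $c_1$ this is at most $e^{-10}\gamma s/\sqrt\lambda$, which completes the induction. The final error is at most $h_{i+4}$ in these coordinates, and so at most $\sqrt2Kh_{i+4}\le h_{i+3}$ in the original ones. Since $G$ is 1-Lipschitz, the residual obe}ys the same bound. ∎

We turn to the lower bound. The next lemma uses the classical factorization of a Haar matrix into reflections, in the spirit of the dimension reduction in [4].

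**Lemma 6.2** *Let $k$ be large, and let $O$ be Haar distributed among the $k\times k$ orthogonal matrices of determinant $(-1)^k$. Let $e$ be a unit vector and $x=(I-O)^{-1}e$. Suppose that an algorithm makes at most $k/2$ adaptive products with $O$ or $O^T$. Then the probability that some vector it multiplies by $O$ is within $1/k$ of $x$ is at most a constant times $1/\ln^2k$.*

**Proof:** A product reveals unit vectors $a,a'$ with $Oa=a'$. The algorithm chooses one of them, and the other is uniformly distributed. Let $\mathcal R$ be the reflection exchanging them. Then $O_1=\mathcal RO$ fixes $a$ and is conditionally Haar on $a^\perp$, with determinant $(-1)^{k-1}$. Further products with $O$ or $O^T$ are equivalent to products with $O_1$ or $O_1^T$ on $a^\perp$.

The vector $(I-O_1)x$ is orthogonal to $a$ and differs from $e$ by a multiple of $a-a'$. Hence the projection $x_1$ of $x$ onto $a^\perp$ solves

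$$(I-O_1)x_1=e_1:=e-\frac{e^Ta}{1-a^Ta'}(a-a').$$

A direct calculation gives

$$\frac{|e_1|^2}{|e|^2}=\frac{1-a^T(I-2ee^T/|e|^2)a'}{1-a^Ta'}.$$

The numerator and denominator have the same law, whichever vector is the random one. So $\ln(|e_1|/|e|)$ has mean zero and variance at most a constant times $1/k$.

Repeating the reduction shows that $\ln|e_t|$ is a martingale, with variance bounded by a constant for $t\le k/2$. The distance from $x$ to the span of the vectors whose images are known is $|x_t|\ge|e_t|/2$. Chebyshev's inequality finishes the proof. ∎

**Proof of Theorem 4.3:**

*Step 1: The instances.* Let $\alpha=k^{-8}$. We use smooth functions $F$ on $\Re^{2k}$ with $\frac\alpha2I\preceq\nabla^2F\preceq3I$ and $F(w)=|w|^2/2$ for $|w|\ge1/4$. Put

$$C_X=\{u(w,t,1)\mid u\ge0,\ F(w)\le t\le1\}.$$

For $x=(\xi_1,\xi_2,\tau,u)$, let $Ax=\frac12(\xi_1-\xi_2,u)$, $\bar b=(0,\frac12)$, and $\bar c^Tx=-\tau/2$. The program minimizes $F$ over the diagonal $\Gamma=\{(\xi,\xi)\mid\xi\in\Re^k\}$.

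Convexity gives $|F|\le1/32$ on $B(0,1/4)$. Hence $C_X$ contains a ball of constant radius about the feasible point $(0,\frac12,1)$, and $C_X^*$ contains such a ball about $(0,0,1)=A^T(0,2)$. The singular values of $A$ lie in $[\frac12,\frac1{\sqrt2}]$. This proves (i). By the Hessian bounds, the point $w$ associated with any $\eta$-solution lies within $O(\eta/\alpha)$ of the minimizer of $F$ on $\Gamma$.

*Step 2: Projections are local.* A point $u(w,t,1)\in C_X$ is the projection of $z=(z_w,z_t,z_u)$ exactly when, for a suitable choice of $(w,t)$ if $u=0$,

$$u(w,t,1)-z=\nu_1\big(-\nabla F(w),\,1,\,w^T\nabla F(w)-F(w)\big)+\nu_2(0,-1,1)+\nu_3(0,0,1), \tag{9}$$

with $\nu\ge0$ and $\nu_1(t-F(w))=\nu_2(1-t)=\nu_3u=0$.

Call $w$ the *contact point* of the query. By strict convexity it is unique unless $u=\nu_1=0$, in which case we take it to be a fixed unit vector. These conditions involve $F$ only through $F(w)$ and $\nabla F(w)$. Therefore, changing $F$ inside an open ball that does not contain $w$ changes neither the contact point nor the answer.

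*Step 3: Nesting hard problems.* We use the following modification. Suppose that a function is quadratic with Hessian $H$ on the ellipsoid $|w|_H\le\varrho$. Let $\phi(w)=\frac12w^T\Delta w+\ell^Tw$, where $\|H^{-1/2}\Delta H^{-1/2}\|$ and $|\ell|_{H^{-1}}/\varrho$ are below a small constant. Add $\chi(|w|_H/\varrho)\phi(w)$, where $\chi$ is a fixed smooth cutoff equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. On the ellipsoid the Hessian stays between $H/2$ and $3H/2$, and the new function is quadratic on $|w|_{H+\Delta}\le\varrho/4$.

Start with $F_0=|w|^2/2$, $w_0=0$, and $\varrho_0=1/4$. Suppose that $F_j$ is quadratic with Hessian $I$ on $B(w_j,\varrho_j)$, where $w_j$ minimizes it on $\Gamma$. Draw a fresh matrix $O$ as in Lemma 6.2, and let $W$ be the orthogonal projection onto $\{(\xi,O\xi)\}$. Fix a unit vector $e\in\Re^k$ and put $\ell=(I-W)(0,e)$.

Centered at $w_j$, use $O(\ln k)$ modifications to change the Hessian from $I$ to $H=(I-W)+\alpha I$, passing through powers of $H$. The function is then quadratic on an ellipsoid of radius $\varrho=\varrho_jk^{-O(1)}$. One further modification adds $-\delta\ell^T(w-w_j)$, where $\delta=\varrho k^{-3}$. Call the result $F_j'$.

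At a point $w_j+(\xi,\xi)$ near $w_j$, the function $F_j'$ equals a constant plus

$$\tfrac14|(I-O)\xi-\delta e|^2+\alpha|\xi|^2.$$

By Theorem A.3, $\|(I-O)^{-1}\|\le k^2$ with probability at least $1-1/k$. In that case the minimizer $w_{j+1}=w_j+(\xi,\xi)$ lies well inside the quadratic region, and

$$|\xi-\delta(I-O)^{-1}e|\le4\alpha k^6\delta\le\delta/(4k). \tag{10}$$

Let $B_{j+1}$ be the open ball of radius $\delta/(4k)$ about $w_{j+1}$. Inside it, return the Hessian to $I$ by $O(\ln k)$ modifications centered at $w_{j+1}$. This defines $F_{j+1}$, with $\varrho_{j+1}=\varrho_jk^{-O(1)}$. In the exceptional case, put $F_{j+1}=F_j$ and $w_{j+1}=w_j$, with the same radii.

Take $F=F_J$, where $J=\Omega(\ln(1/\eta)/\ln k)$ is chosen so that $\varrho_J$ exceeds the error $O(\eta/\alpha)$ of Step 1.

*Step 4: Counting queries.* Let $T_j$ be the index of the first query whose contact point lies in $B_j$, where $B_0$ is the open ball of radius $1/4$ about the origin. The balls are nested, so $T_j$ is nondecreasing. Condition on the algorithm's randomness and on the first $j$ matrices. By Step 2, this determines $T_j$ and all queries up to and including that one.

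From then on, simulate the algorithm with $F_j'$. Outside the exceptional case, the simulation is exact until a contact point enters $B_{j+1}$.

Each simulated query needs only the product $Wz_w$, once $Ww_j$, $W\nabla F_j(w_j)$, and $W(0,e)$ are known. Indeed, if the contact point for $F_j$ lies outside $B(w_j,\varrho_j)$, the answer is already known. Otherwise the contact point $w$ for $F_j'$ lies in that ball, where

$$\nabla F_j'(w)=\nabla F_j(w_j)+\big(a_1W+a_2(I-W)\big)(w-w_j)+a_3\ell.$$

The scalars $a_1,a_2$ are eigenvalues of the Hessian, so they are positive. The first block of (9) reads $uw+\nu_1\nabla F_j'(w)=z_w$. It follows that $w$ lies in the smallest $W$-invariant subspace containing $z_w$, $w_j$, $\nabla F_j(w_j)$, and $(0,e)$. The four products determine $F_j'$ and its gradient on this subspace, and hence determine the answer.

A product with $W$ takes one product with $O$ and one with $O^T$. For each query, also multiply the first half of $w-w_j$ by $O$. Then $\lfloor k/10\rfloor$ queries use at most $k/2$ products. By (10), a contact point in $B_{j+1}$ yields, after division by $\delta$, a vector within $1/k$ of $(I-O)^{-1}e$. Lemma 6.2 therefore shows that, for large $k$,

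$$T_{j+1}\ge T_j+\lfloor k/10\rfloor$$

with conditional probability at least $7/8$. By Markov's inequality, $T_J\ge\frac J2\lfloor k/10\rfloor$ with probability at least $3/4$.

Finally, an $\eta$-solution supplies a point $w\in B_J$, and the single additional query $(w,\frac12,1)$ has contact point $w$. This proves (ii). ∎

## APPENDIX

We record three known results used above.

**Theorem A.1** (Renegar [15]; see also [9]) *If $d\in\mathcal F$ and $\rho(d)>0$, then an optimal pair exists, and every optimal pair satisfies $|x|,|y|\le\mathcal C(d)^2$.*

**Theorem A.2** (Föllmer; see Lehec [11]) *Let $B$ be a standard Brownian motion and $u$ a progressively measurable drift. The relative entropy of the law of $B_t+\int_0^tu_{t'}\,dt'$ with respect to Wiener measure is at most $\frac12\mathbb E\int|u_t|^2dt$.*

**Theorem A.3** (see [12], Chapter 3) *Let $k$ be even. For a Haar matrix in $SO(k)$, the eigenangles in $[0,\pi]$ have intensity*

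$$\frac1\pi\Big(1+2\sum_{j=1}^{k/2-1}\cos^2j\theta\Big)\le\frac k\pi.$$
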